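# Sharp Lifting Thresholds for Multilinear Optimization and Hypergraph Matching of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate methods for hypergraph matching replace a score function of order $m$ by a multilinear form. Nguyen, Tudisco, Gautier and Hein proved that for $m=3$ a local curvature condition makes this replacement exact, and they left orders above four open. We extend their theorem to every order by lifting the form to $N$ blocks, and we determine how many blocks are needed. If the Hessian is positive semidefinite on the convex hull of the constraint set, the least $N$ that always suffices is $(8/9+o(1))\,m^3/\ln^2 m$. Under the weaker, directional condition of their theorem, the least $N$ has order $m^3$, and $N\ge 4m^3/9$ suffices for every $m$. Under either condition, lifting can be omitted exactly when $m\le4$.

## 1 Introduction

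Hypergraph matching finds correspondences between two point sets by comparing groups of points. Groups of size $m$ lead to a polynomial score of degree $m$, to be maximized over assignment matrices. Larger groups express richer invariances but make the optimization harder.

One successful approach maximizes the associated multilinear form instead, because each block update is then a linear assignment problem. This requires a theorem that leads from a tuple of matchings back to a single matching without loss. Nguyen, Gautier and Hein [10] proved such a theorem for globally convex quartic scores. Nguyen, Tudisco, Gautier and Hein [11] proved one for cubic scores under a local condition and asked whether higher orders can be treated.

We answer this question using the lifting step of [10]. Convexity suffices in all orders once the form is lifted far enough, and the required number of blocks does not depend on the dimension. Our main result is the exact asymptotics of this number, including its leading constant. We also show that the two hypotheses in [11] lead to different growth rates. The proof of the main theorem is in the appendix.

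### 1.1 Related Work

The closest results are those of [10], [11]. Chen, He, Li and Zhang [5] study classes of even-order tensors for multilinear optimization, which coincide with the convex forms in order four. El Khadir [7] shows that the Cauchy–Schwarz inequality with constant one fails for convex forms of degree $8,12,16,\dots$. Thus convexity alone was known not to control the unlifted form in all orders.

The lifted form is a blossom [12], and its values are degree-elevated Bernstein coefficients. De Klerk, Laurent and Parrilo [6] bound such coefficients for general polynomials, with constants that grow at least exponentially in the degree. Janson [8] studies related polarization constants. Those estimates do not yield exactness. The directional condition below is the axial convexity of Sauer [13].

Several ideas in the proofs come from elsewhere. Averaging a polynomial over a family of distributions and then extrapolating is the method behind quantum collision lower bounds [1], [15]. Our test polynomials imitate the algorithm of Brassard, Høyer and Tapp [2], which samples a set and then searches for a collision with it. The sharp upper bound uses the Tricomi–Carlitz polynomials [4]. The sharp lower bound uses the decomposition of equilibrium measures over nested intervals [3] and the approximation of powers by Newman and Rivlin [9].

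### 1.2 Notation

Subscripts denote coordinates and superscripts distinguish vectors. We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, $|x|$ for the Euclidean norm and $T_n$ for the Chebyshev polynomials. Throughout, $m\ge2$, and asymptotic notation refers to $m\to\infty$.

## 2 Hypergraph Matching and the Lifted Formulation

Let $M\subset\{0,1\}^n$, with $n=n_1n_2$, be the set of vectorized $n_1\times n_2$ assignment matrices, whose row sums are one and whose column sums are at most one. A symmetric affinity tensor $\mathcal F$ of order $m$ defines a symmetric multilinear form $F$ and a score $S(x)=F(x,\dots,x)$. The matching problem is to maximize $S$ over $M$.

For $N\ge m$, define the *lifted form*
$$F^N(x^1,\dots,x^N)=\binom Nm^{-1}\sum_{i_1<\dots<i_m}F(x^{i_1},\dots,x^{i_m}).$$
It is affine in each block, $F^N(x,\dots,x)=S(x)$, and $F^m=F$. For $m=3$ and $N=4$ it agrees on $M$, up to a positive factor, with the lifted form of [10].

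## 3 Mathematical Foundations for Arbitrary Order

We first recall the result to be extended.

**Theorem 3.1** (Nguyen et al. [11, Theorem 3.3]). *Let $m=3$ and let $D\subset\mathbb R^n$ be compact. Each of the following statements implies the next:*

- *$\nabla^2S\succeq0$ on $D$;*
- *$F(x,y-z,y-z)\ge0$ for all $x,y,z\in D$;*
- *$F(x,y,z)\le\max\{S(x),S(y),S(z)\}$ for all $x,y,z\in D$;*
- *$\max_{D^3}F=\max_DS$.*

For general $N\ge m$ and nonempty compact $D\subset\mathbb R^n$, consider the corresponding statements:

1. $\nabla^2S(x)\succeq0$ for all $x\in\operatorname{conv}D$.
2. $F(x,\dots,x,y-z,y-z)\ge0$ for all $x\in\operatorname{conv}D$ and $y,z\in D$.
3. $F^N(x^1,\dots,x^N)\le\frac1N\sum_iS(x^i)$ for all $x^1,\dots,x^N\in D$.
4. $\max_{D^N}F^N=\max_DS$.

Clearly 1) implies 2), and 3) implies 4). For $j=1,2$, let $N_j(m)$ be the least $N\ge m$ for which statement $j$) implies 4) for all $n$, $D$ and $F$.

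**Theorem 3.2.** *For $j=1,2$, statement $j$) implies 3) and 4) whenever $N\ge N_j(m)$. Moreover:*

- **(a)** *$N_1(m)=\left(\dfrac89+o(1)\right)\dfrac{m^3}{\ln^2m}$.*
- **(b)** *There is an absolute constant $c_0>0$ such that $c_0m^3\le N_2(m)\le\lceil4m^3/9\rceil$ for all $m$.*
- **(c)** *$N_1(m)=N_2(m)=m$ for $m\le4$, whereas $N_2(m)\ge N_1(m)>m$ for $m\ge5$.*

For $m=3$, statements 1) and 2) are linear in $x$, so $\operatorname{conv}D$ may be replaced by $D$ and Theorem 3.1 is recovered. For $m=4$, the global convexity assumed in [10] is weakened to 2). The proof also shows that 1) may be replaced by convexity of $S$ on $\operatorname{conv}D$.

**Discussion.** The lower bounds already hold for tensors with positive entries and $D=M$ with $n_1=1$. They apply to every block-affine function that equals $S$ on the diagonal over the affine hull of $D$. Indeed, the symmetrization of such a function equals $F^N$ on $D^N$, by uniqueness of the blossom [12].

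The convex hull is essential for $m\ge4$. Take $D=\{e_1,e_2\}$ and
$$S=x_1^2x_2^2(x_1+x_2)^{m-4}+\beta(x_1+x_2)^m.$$
For large $\beta$ the Hessian is positive definite on $D$. Nevertheless $\max_{D^N}F^N\ge S(\frac12,\frac12)>\max_DS$ for every $N$.

### 3.1 Block Coordinate Ascent on the Lifted Form

As in [11], an arbitrary score can be convexified without changing the matching problem. Put
$$S_\alpha(x)=S(x)+\alpha|x|^2\big(\langle\mathbf 1,x\rangle/n_1\big)^{m-2}.$$
The added term is constant on $M$ and equals $\alpha|x|^2$ on $\operatorname{conv}M$. Hence $S_\alpha$ is convex on $\operatorname{conv}M$ if $\alpha$ is at least $\binom m2n_1^{m-2}$ times the largest spectral norm of a matrix slice of $\mathcal F$.

Take such an $\alpha$ and $N\ge N_1(m)$. Algorithm 1 of [11] then extends as follows. Starting in $M^N$, update single blocks by linear assignment as long as $F^N_\alpha$ strictly increases. Next let $u$ be the block of largest score. If $S_\alpha(u)$ exceeds the current value, reset every block to $u$ and continue. Otherwise return $u$.

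Each step strictly increases a function on a finite set. The method therefore terminates, and the scores at successive resets strictly increase. By 3), the returned $u$ has $S_\alpha(u)$ at least as large as every value of $F_\alpha^N$ encountered.

## 4 Conclusion and Outlook

The equivalence between a score and its multilinear form extends to all orders after lifting. Under convexity, the necessary and sufficient number of blocks is asymptotic to $8m^3/(9\ln^2m)$. Under axial convexity, the logarithmic saving disappears. We have not determined the leading constant of $N_2(m)$ or the exact thresholds for individual $m\ge5$. These are worst-case results, and the practical performance of the lifted scheme remains to be tested.

## References

[1] S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM* 51, 2004.

[2] G. Brassard, P. Høyer and A. Tapp. Quantum cryptanalysis of hash and claw-free functions. *LATIN*, 1998.

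[3] V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sb. Math.* 190, 1999.

[4] L. Carlitz. On some polynomials of Tricomi. *Boll. Un. Mat. Ital.* 13, 1958.

[5] B. Chen, S. He, Z. Li and S. Zhang. On new classes of nonnegative symmetric tensors. *SIAM J. Optim.* 27, 2017.

[6] E. de Klerk, M. Laurent and P. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoret. Comput. Sci.* 361, 2006.

[7] B. El Khadir. On sum of squares representation of convex forms and generalized Cauchy–Schwarz inequalities. arXiv:1909.07546.

[8] S. Janson. Tensor norms on ordered normed spaces, polarization constants, and exchangeable distributions. arXiv:1811.02450.

[9] D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.* 14, 1976.

[10] Q. Nguyen, A. Gautier and M. Hein. A flexible tensor block coordinate ascent scheme for hypergraph matching. *CVPR*, 2015.

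[11] Q. Nguyen, F. Tudisco, A. Gautier and M. Hein. An efficient multilinear optimization framework for hypergraph matching. arXiv:1511.02667.

[12] L. Ramshaw. Blossoms are polar forms. *Comput. Aided Geom. Design* 6, 1989.

[13] T. Sauer. Multivariate Bernstein polynomials and convexity. *Comput. Aided Geom. Design* 8, 1991.

[14] G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

[15] M. Zhandry. A note on the quantum collision and set equality problems. arXiv:1312.1027.

## Appendix: Proof of Theorem 3.2

### A.1 Reduction to the simplex

Let $\Delta=\operatorname{conv}\{e_1,\dots,e_N\}$ and $c=\mathbf 1/N$. A polynomial is *axially convex* if its second derivative in each direction $e_i-e_j$ is nonnegative on $\Delta$. On polynomials of degree at most $N$, define linear functionals $B$ and $\Gamma$ by
$$B(t^a)=\begin{cases}(N-|a|)!/N!&a\in\{0,1\}^N,\\0&\text{otherwise,}\end{cases}\qquad\Gamma(p)=B(p)-\frac1N\sum_ip(e_i),$$
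where $|a|$ denotes the degree of the monomial $t^a$. Since $B(t^a\sum_it_i)=B(t^a)$ for $|a|<N$, both functionals depend only on $p|_\Delta$. They are invariant under permutations of the variables. Moreover, $\Gamma$ vanishes on affine functions and $\Gamma(|t|^2)=-1$.

**Lemma A.1.** *For fixed $N\ge m$, the following are equivalent:*

- *(i) 1) always implies 4);*
- *(ii) 1) always implies 3);*
- *(iii) $\Gamma(p)\le0$ for every $p$ of degree at most $m$ that is convex on $\Delta$.*

*The same holds with 2) and axial convexity. In both cases, validity for $N$ implies validity for $N+1$.*

**Proof.** Given $x^1,\dots,x^N\in D$, put $p(t)=S(\sum_it_ix^i)$. Then $B(p)=F^N(x^1,\dots,x^N)$. The polynomial $p$ is convex on $\Delta$ under 1) and axially convex under 2). Thus (iii) implies (ii), which implies (i).

Suppose that (iii) fails for $p$. Add a small positive multiple of $|t|^2$, keeping $\Gamma(p)>0$, and subtract the linear interpolant at the vertices. Homogenize to degree $m$ using $\sum_it_i$, and add $\beta(\sum_it_i)^m$. The resulting form $S$ satisfies
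$$S(e_i)=\beta<F^N(e_1,\dots,e_N),$$
so 4) fails on $D=\{e_1,\dots,e_N\}$. Its tensor is positive for large $\beta$. In the axial case, 2) holds. In the convex case, the Hessian on $\Delta$ is positive definite on $\mathbf 1^\perp$. By compactness it is positive definite on $\mathbb R^N$ for large $\beta$, so 1) holds.

Finally, $F^{N+1}$ is the average of the $N+1$ values of $F^N$ obtained by omitting one block. Hence 3) passes from $N$ to $N+1$. ∎

This proves the first assertion of the theorem. We also need a classical endpoint estimate.

**Lemma A.2.** *Let $A=\lfloor m/2\rfloor(\lceil m/2\rceil+1)$. If $q\ge0$ on $[0,1]$ and $\deg q\le m-2$, then*
$$q(0)\le A\int_0^1(1-s)q(s)\,ds.$$
*Equality holds for some $q\ne0$.*

**Proof.** By the Markov–Lukács theorem [14], $q=u^2+s(1-s)w^2$ for even $m$, and $q=(1-s)u^2+sw^2$ for odd $m$. In both cases $\deg u\le r=\lfloor m/2\rfloor-1$. Set $\beta=1$ for even $m$ and $\beta=2$ for odd $m$.

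The Jacobi polynomials for the weight $(1-s)^\beta$, normalized to equal $1$ at $0$, have squared norms $1/(2j+\beta+1)$. Cauchy–Schwarz gives the sharp inequality
$$u(0)^2\le\sum_{j=0}^r(2j+\beta+1)\int_0^1u^2(1-s)^\beta\,ds.$$
The sum equals $A$. For equality take an extremal $u$ and $w=0$. ∎

### A.2 Proof of part (c)

For commuting variables, the difference $\frac1m\sum_ix_i^m-\prod_ix_i$ equals, for $m=2,3,4$ respectively,
$$\tfrac12(x_1-x_2)^2,\qquad\tfrac16(x_1+x_2+x_3)\sum_{i<j}(x_i-x_j)^2,$$
$$\tfrac1{24}\sum_{i<j}(x_i-x_j)^2\big[2(x_i+x_j)^2+(x_k+x_l)^2\big],$$
where $\{k,l\}$ is the complement of $\{i,j\}$. By symmetry and multilinearity, these identities remain valid when products are replaced by values of $F$. Every term is then nonnegative by 2), which proves 3) with $N=m\le4$.

For $m\ge5$, take an extremal $q$ in Lemma A.2, and let $f''=q$ with $f(0)=f(1)=0$. Then $f'(0)=-\int_0^1(1-s)q\,ds<0$, and
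$$\Gamma\big(f(t_1+t_2)\big)=\frac{2f'(0)}N+\frac{q(0)}{N(N-1)}=\frac{A-2(N-1)}{N(N-1)}\,|f'(0)|.$$
For $N=m\ge6$ this is positive, because $A\ge(m-1)(m+3)/4$.

For $N=m=5$ it is zero, and we may take $q(s)=(1-s)(2-5s)^2$. Thus $p_0=\sum_{i<j}f(t_i+t_j)$ is convex on $\Delta$ and $\Gamma(p_0)=0$. We claim that its Hessian is positive definite on $\mathbf 1^\perp$ at every $t\in\Delta\setminus\{c\}$.

Suppose that $0\ne v\perp\mathbf 1$ is a null direction at $t$. For each pair $i\neq j$, either $v_i+v_j=0$ or $t_i+t_j\in\{2/5,1\}$. If, say, $t_1+t_2=1$, then $t_3=t_4=t_5=0$. This forces $v_3=v_4=v_5=0$ and $v_1=-v_2\ne0$. Hence $t_1,t_2\in\{2/5,1\}$, a contradiction.

Therefore $y=t-c$ satisfies $(y_i+y_j)(v_i+v_j)=0$ for all $i\ne j$. Summing over $j\ne i$ gives $y_iv_i+\langle y,v\rangle=0$, and summing this over $i$ gives $\langle y,v\rangle=0$. It follows that $y_iv_j+y_jv_i=0$ for all $i,j$. So $y=0$, proving the claim.

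The polynomial $p_1=|t|^2/25-(t_1-1/5)^3$ is convex near $c$, and $\Gamma(p_1)=1/25$. By the claim and compactness, $\lambda p_0+p_1$ is convex on $\Delta$ for large $\lambda$. Lemma A.1 gives $N_1(5)>5$. ∎

### A.3 Upper bound in part (b)

Let $N\ge4m^3/9$, and let $p$ be axially convex of degree at most $m$. Averaging over permutations, we may assume that $p$ is symmetric.

Averaging two coordinates does not increase $p$, so the minimizer of least norm is $c$. Any point of $\Delta$ other than a vertex lies on an axial segment whose endpoints have smaller support. Hence $p(c)\le p\le p(e_1)$ on $\Delta$. Put $J=p(e_1)-p(c)$. If $J=0$, then $\Gamma(p)=0$, so assume $J>0$.

For $\theta>0$, let $X$ have the Dirichlet distribution with all parameters equal to $\theta/N$. Then $R(\theta)=\mathbb Ep(X)-p(c)$ lies in $[0,J]$. In terms of rising factorials,
$$\mathbb EX^a=\frac{\prod_i(\theta/N)_{a_i}}{(\theta)_{|a|}}.$$
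Thus $R$ extends to a rational function with denominator $\prod_{j=1}^{m-1}(\theta+j)$. The same formula gives $R(\infty)=0$ and $R(-N)=B(p)-p(c)$.

The function
$$\phi(z)=\Big(1-\frac{2R(-z^2)}J\Big)\prod_{j=1}^{m-1}\frac{z-\sqrt j}{z+\sqrt j}$$
is analytic in the closed right half-plane, and $|\phi|\le1$ on the imaginary axis. At infinity,
$$\phi(z)=1-\frac{2s_m}z+O(|z|^{-2}),\qquad s_m=\sum_{j<m}\sqrt j\le\tfrac23m^{3/2}.$$
By the maximum principle, $u=\operatorname{Re}\frac{1+\phi}{1-\phi}$ is positive and harmonic in the open half-plane. The Herglotz representation shows that $u(x)/x$ is nonincreasing for $x>0$. Its limit is $1/s_m$, so $u(\sqrt N)\ge1$, and therefore $\phi(\sqrt N)\ge0$. This means $R(-N)\le J/2$, whence $\Gamma(p)<0$. ∎

### A.4 Lower bound in part (b)

Below, $I$ denotes an ordered tuple of distinct indices, with $t^I=\prod_{i\in I}t_i$ and $y_I=\sum_{i\in I}t_i$. Put $k=\lfloor m/2\rfloor\ge2$. For a univariate polynomial $h$, define
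$$g_h(t)=\sum_{|I|=k}t^Ih(y_I).$$
Only the constant term of $h$ contributes square-free monomials, and $g_h(e_i)=0$. Hence, if $k+\deg h\le m$,
$$\Gamma(g_h)=h(0).\tag{1}$$
Since $xe^{-sx}\le x/(1+sx)$ and the latter function is concave, for $t\in\Delta$ and $s\ge0$ we have
$$\sum_{|I|=n}t^Ie^{-sy_I}\le\Big(\sum_it_ie^{-st_i}\Big)^n\le(1+s/N)^{-n}.\tag{2}$$

Let $r=\lfloor m/8\rfloor$ and
$$\kappa_r(u)=\Big(\frac{1-T_r(1-2u)}{2r^2u}\Big)^4.$$
For $0\le v\le r^2$ we have $0\le\kappa_r(v/r^2)\le\min(1,v^{-4})$. Also $\kappa_r(v/r^2)\to\kappa(v)=(\sin\sqrt v/\sqrt v)^8$.

Let $\mu_j=\int_0^\infty v^j\kappa(v)\,dv$ for $j=0,1,2$. By Cauchy–Schwarz we can fix $\tau$ with $\mu_1/\mu_0<\tau<\mu_2/\mu_1$. Then fix $C>\tau$ with $\int_0^Cv(v-\tau)\kappa(v)\,dv>0$. Put
$$\delta=C/r^2,\qquad N=\lfloor k/(2\delta)\rfloor,\qquad\psi(u)=r^2(r^2u-\tau)\kappa_r(u).$$
Define $h$ by $(uh)''=-\psi$ and $h(1)=0$. Its degree is $4r-2$, so $\deg g_h\le m$. By dominated convergence,
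$$h(0)=\int_0^1(1-u)\psi(u)\,du\longrightarrow\mu_1-\tau\mu_0<0.$$
For large $m$ and $u\in[\delta,1]$, the choice of $C$ gives $u^2h'(u)=-\int_0^us\psi(s)\,ds\le0$. Hence $h(u)\ge0$. Also $2h'(u)+uh''(u)=-\psi(u)\le0$, and consequently
$$2h'(u)+ah''(u)\le0\qquad(0\le a\le u).$$

The second derivative of $g_h$ along $e_i-e_j$ is
$$k\sum_{l\in\{i,j\}}\sum_{|I|=k-1}t^I(2h'+t_lh'')(y_I+t_l)-2k(k-1)\sum_{|I|=k-2}t^Ih(y_I+t_i+t_j),$$
where $I$ avoids $i$ and $j$. All contributions with $y_I\ge\delta$ are nonpositive. By Markov's inequality, $h$, $h'$ and $h''$ are bounded by $m^{O(1)}$ on $[0,1]$. Applying (2) with $s=N$, the remaining contributions total at most
$$\eta=m^{O(1)}e^{k/2}2^{-k}=o(1).$$
Thus $p=-g_h+\eta|t|^2$ is axially convex, and $\Gamma(p)=-h(0)-\eta>0$ for large $m$. Since $N$ has order $m^3$, the lower bound follows. Small $m$ are covered by decreasing $c_0$. ∎

### A.5 Upper bound in part (a)

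**Lemma A.3.** *Fix $\lambda>0$ and let $N=(\lambda+o(1))m^3/\ln^2m$. If $\deg P\le m$ and $|P(1/r)|\le1$ for $r=1,\dots,N$, then, uniformly in $P$,*
$$|P(0)|\le m^{\sqrt{8/(9\lambda)}+o(1)}.$$

**Proof.** We use Carlitz's theorem [4], with parameter $1$ and in orthonormal form. It states that the polynomials defined by $\pi_{-1}=0$, $\pi_0=1$ and
$$z\pi_n=\frac{\pi_{n+1}}{\sqrt{n+2}}+\frac{\pi_{n-1}}{\sqrt{n+1}}$$
are orthonormal for the probability measure with mass $r^{r-1}e^{-r}/(2\,r!)$ at each of the points $\pm r^{-1/2}$, $r\ge1$.

Let $|z|\le2/m$, $1\le n\le2m$ and $\zeta=\sqrt n\,z$. The transfer matrices of this recurrence at steps $n$ and $n+1$ are both
$$\begin{pmatrix}\zeta&-1\\1&0\end{pmatrix}+O(1/n).$$
Since $\zeta^2=O(1/n)$, their product is
$$-\begin{pmatrix}1&\zeta\\-\zeta&1\end{pmatrix}+O(1/n).$$
The displayed matrix is normal, with eigenvalues $-(1\pm i\zeta)$. The product therefore has norm at most $1+\sqrt n\,|\operatorname{Im}z|+O(1/n)$. Multiplying over odd $n$ gives
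$$|\pi_n(z)|\le m^{O(1)}e^{\omega|\operatorname{Im}z|}\quad(n\le2m),\qquad\omega=\tfrac13(2m)^{3/2}.$$

Put $\delta=1/N$ and $P_*=\max\{1,\max_{[0,\delta]}|P|\}$. The polynomial $P(z^2)$ is bounded by $P_*$ on the support of the measure, so its coefficients in the basis $(\pi_n)$ are bounded by $P_*$. Hence
$$|P(z^2)|\le P_*\,m^{O(1)}e^{\omega|\operatorname{Im}z|}\qquad(|z|\le2/m).\tag{3}$$

Fix $\varepsilon>0$, and choose $u\in(0,1)$ with $\sinh u<(1+\varepsilon)u$. Apply (3) on the ellipse with semiaxes $(\cosh u)/m$ and $(\sinh u)/m$. It follows that the $n$th Chebyshev coefficient of $P(z^2)$ on $[-1/m,1/m]$ is at most
$$P_*\,m^{O(1)}\exp\big((\omega/m)\sinh u-nu\big).$$
Truncate this even series at degree $2d$, where $d=\lceil(1+\varepsilon)\omega/(2m)\rceil=O(\sqrt m)$. We obtain a polynomial $\tilde P$ of degree at most $d$ with
$$|P-\tilde P|\le\eta P_*\ \text{ on }[0,m^{-2}],\qquad\eta=e^{-\Omega(\sqrt m)}.$$

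The points $1/r$ with $m^2\le r\le N$ divide $[\delta,m^{-2}]$ into intervals of length at most $m^{-4}$. By Markov's inequality, $\max|\tilde P'|\le O(m^3)\max|\tilde P|$ on $[\delta,m^{-2}]$. Thus $|\tilde P|\le2(1+\eta P_*)$ there for large $m$. The extremal property of $T_d$ now bounds $|\tilde P|$ on $[0,\delta]$ by $2(1+\eta P_*)E$, where
$$E=T_d\Big(1+\frac{2\delta}{m^{-2}-\delta}\Big)\le\exp\big((1+\varepsilon+o(1))\,\omega\sqrt\delta\big).$$
Consequently $P_*\le2(1+\eta P_*)E+\eta P_*$. We have $\omega\sqrt\delta\sim\sqrt{8/(9\lambda)}\,\ln m$, so $\eta E\to0$ and $P_*\le4E$ for large $m$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

Now fix $\lambda>8/9$ and let $N=\lceil\lambda m^3/\ln^2m\rceil$. Let $p$ be convex on $\Delta$ and of degree at most $m$. Define
$$R_r=\mathbb Ep(u_H)-p(c),$$
where $u_H=r^{-1}\sum_{i\in H}e_i$ and $H$ is a uniformly random $r$-subset of the indices. Then $R_N=0$. Writing $J=R_1$, we must show that $B(p)-p(c)\le J$.

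If the monomial $t^a$ involves exactly $s$ variables, then
$$\mathbb Eu_H^a=r^{-|a|}\prod_{j=0}^{s-1}\frac{r-j}{N-j}.$$
Hence $R_r=P(1/r)$ for a polynomial $P$ of degree less than $m$, and $P(0)=B(p)-p(c)$.

Take a random $H$ of size $r+1$ and a uniform $i\in H$. The polynomial $f(s)=p(u_H+s(e_i-u_H))$ is convex on $[-1/r,1]$. It satisfies $f(-1/r)=p(u_{H\setminus\{i\}})$ and $\mathbb Ef'(0)=0$. Therefore
$$R_r-R_{r+1}=\mathbb E\int_{-1/r}^0(s+1/r)f''(s)\,ds\ge0.\tag{4}$$
In particular, $0\le R_r\le J$.

Put $Q(s)=\int_s^1(1-x)f''(x)\,dx$. Then $\mathbb EQ(0)=J-R_{r+1}\le J$. Lemma A.2, rescaled to $[s,1]$, gives $(1-s)^2f''(s)\le AQ(s)$. It follows that
$$Q(-1/r)-Q(0)\le\frac Ar\,Q(-1/r).$$
For $r\ge2A$ we obtain $Q(-1/r)\le2Q(0)$, and hence $f''\le2AQ(0)$ on $[-1/r,0]$. By (4),
$$R_r-R_{r+1}\le\frac{AJ}{r^2}\le2AJ\Big(\frac1r-\frac1{r+1}\Big).$$
Sum this inequality when $r\ge2A$. When $r<2A$, use $R_r\le J$ and $N\ge4A$, which holds for large $m$. In both cases,
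$$0\le R_r\le4AJ\Big(\frac1r-\frac1N\Big).$$

Write $P(x)=(x-1/N)P_1(x)$. Then $|P_1(1/r)|\le4AJ$ for $r<N$. Lemma A.3 yields
$$B(p)-p(c)\le\frac{4AJ}N\,m^{\sqrt{8/(9\lambda)}+o(1)}=J\,m^{\sqrt{8/(9\lambda)}-1+o(1)}\le J$$
for large $m$. ∎

### A.6 Lower bound in part (a)

We use the polynomials $g_h$ of A.4 with a different $h$. The next lemma permits $h$ to be exponentially large away from zero, which is what produces the sharp constant.

**Lemma A.4.** *Let $w_n(y)=\prod_{j=1}^{n-1}(1-jy/n)$. For $t\in\Delta$ and any set $H$ of indices, with $y_H=\sum_{i\in H}t_i$,*
$$\sum_{|I|=n,\ I\cap H=\emptyset}\frac{t^I}{w_n(y_I+y_H)}\le1.$$

**Proof.** We may assume that the sum is nonempty and, by continuity, that all $t_i>0$. Draw $n$ indices outside $H$ successively without replacement, with probabilities proportional to $t_i$. The tuple $I$ has probability
$$t^I\prod_{j=0}^{n-1}(1-y_H-y_{I_j})^{-1},$$
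where $I_j$ consists of its first $j$ entries. The product is a convex function of the numbers $y_{I_j}$, whose averages over all reorderings of $I$ are $jy_I/n$. By Jensen's inequality, the average probability of these reorderings is at least
$$t^I\prod_{j=0}^{n-1}(1-y_H-jy_I/n)^{-1}\ge\frac{t^I}{w_n(y_I+y_H)}.$$
Summing over $I$ proves the lemma. ∎

Fix $0<\lambda<8/9$, and choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2\sqrt{8/(9\lambda)}>1$. Put
$$L=\ln m,\qquad N=\lfloor\lambda m^3/L^2\rfloor,\qquad k=\lfloor m/2\rfloor,\qquad\delta=k/N.$$
Note that $m^2\delta=O(L^2)$. From now on $m$ is large, and constants may depend on $\lambda$ and $\varepsilon$.

**Step 1: the weight.** For $0\le y\le1$, let
$$V(y)=-\int_0^1\ln(1-uy)\,du=\sum_{j\ge1}\frac{y^j}{j(j+1)},\qquad W(y)=e^{(1-\varepsilon)kV(y)}.$$
Then $y/2\le V(y)\le y$. Comparing a sum with an integral and using $-\ln(1-uy)\le-y\ln(1-u)$ gives
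$$-\ln w_n(y)\ge nV(y)-y(1+\ln n).$$
Hence
$$W\le1/w_n\quad\text{on }[0,1]\qquad(n=k-2,\ k-1).\tag{5}$$

**Step 2: a polynomial that is large at zero.** Let $G(z)=\operatorname{arcosh}(|z|+|1-z|)$. The standard Chebyshev bound is $|T_n(1-2z)|\le e^{nG(z)}$ for complex $z$. The function $G$ vanishes on $[0,1]$ and is nondecreasing on $[0,\infty)$. Concavity of $\operatorname{arcosh}$ gives
$$G(z+\zeta)\le G(z)+2\sqrt{|\zeta|}.\tag{6}$$

Put $c_j=4^{-j}\binom{2j}j$. Let $\nu$ be the measure on $(0,1)$ with density $\sum_{j\ge1}\frac j{j+1}c_jb^{j-1}$. Using $\sum_{j\ge0}c_jx^j=(1-x)^{-1/2}$, we find
$$\int d\nu=\sum_{j\ge1}\frac{c_j}{j+1}=1,\qquad\int b^{-1/2}d\nu=\sum_{j\ge1}\frac{c_{j-1}}{j+1}=\frac43.$$
Integration by parts gives, for $0\le y\le1$,
$$\int_0^1G(y/b)\,jb^{j-1}db=y^j\int_0^1\frac{s^{j-1}}{\sqrt{1-s}}\,ds=\frac{y^j}{jc_j}.$$
Therefore
$$\int G(y/b)\,d\nu(b)=V(y).\tag{7}$$

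Divide $(0,1]$ into $\Lambda$ equal intervals, with right endpoints $b_a$ and $\nu$-masses $\nu_a$. Fix $\Lambda$ so large that $\sum_a\nu_ab_a^{-1/2}\ge\frac43(1-\varepsilon)$. Define
$$n_a=\lfloor(1-\varepsilon)k\nu_a\rfloor,\qquad h_0(y)=\prod_{a=1}^\Lambda T_{n_a}\Big(1-\frac{2(y-\delta)}{b_a}\Big).$$
Then $\deg h_0\le(1-\varepsilon)k$. For $x\ge0$ we have $T_n(1+2x)\ge\frac12e^{nG(-x)}$, and $G(-x)\sim2\sqrt x$ as $x\to0$. Thus
$$\ln h_0(0)\ge\big((1-\varepsilon)^2-o(1)\big)\tfrac83k\sqrt\delta.$$
Since $\frac83k\sqrt\delta\sim\sqrt{8/(9\lambda)}\,L$, there is a fixed $\gamma>0$ with
$$h_0(0)\ge m^{1+\gamma}.\tag{8}$$

For $y\in[\delta,1]$, identity (7) bounds $\sum_an_aG((y-\delta)/b_a)$ by $\ln W(y)$. For $y\in[0,\delta]$, the same sum is at most
$$\tfrac43m\sqrt{\delta-y}\le1+m^2(\delta-y).$$
By (6), a complex displacement of $y$ of size $m^{-2}$ increases the sum by $O(1)$. Cauchy's estimate therefore yields
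$$|h_0^{(j)}(y)|\le O(m^{2j})\big(W(y)+e^{m^2(\delta-y)}\big)\qquad(0\le y\le1,\ 0\le j\le4).\tag{9}$$

**Step 3: damping.** Put $\sigma=\lfloor m^2/L^5\rfloor$ and $d=\lfloor m/L\rfloor$. If $Z$ is a sum of $\sigma$ independent random signs, then $z^\sigma=\mathbb ET_{|Z|}(z)$. Define
$$\rho(y)=\mathbb E\big[T_{|Z|}(1-y);\,|Z|\le d\big],$$
a polynomial of degree at most $d$. Hoeffding's inequality and Markov's derivative inequality show that $\rho(y)-(1-y)^\sigma$ and its first two derivatives are bounded on $[0,1]$ by $e^{-(1/2-o(1))L^3}$.

Set $h=h_0\rho$, so that $\deg g_h\le m$. Write $h=h_1+h_2$ with $h_1=h_0\cdot(1-y)^\sigma$. By (9) and $W(y)\le e^{ky}$, on $[0,1]$ we have
$$|h_1^{(j)}|\le O(m^{2j})\,\Psi\quad(j\le4),\qquad|h_2^{(j)}|\le e^{-L^3/3}\,W\quad(j\le2),\tag{10}$$
where
$$\Psi(y)=e^{-\sigma y/2}+e^{m^2(\delta-y)}.$$

**Step 4: the Hessian.** Write $\lesssim$ for an inequality up to a constant times a fixed power of $L$. For $t\in\Delta$ and $v\perp\mathbf 1$, we claim that
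$$|v^\top\nabla^2g_h(t)v|\lesssim m\|v\|_t^2,\qquad\text{where }\ \|v\|_t^2=\sum_i\frac{v_i^2}{t_i+1/\sigma}.\tag{11}$$

For any polynomial $f$, let $K_y(a,b)=\partial_a\partial_b[ab\,f(y+a+b)]$. Then, for $i\ne j$,
$$\partial_i^2g_f=k\sum_{|I|=k-1,\ i\notin I}t^I(2f'+t_if'')(y_I+t_i),$$
$$\partial_i\partial_jg_f=k(k-1)\sum_{|I|=k-2,\ i,j\notin I}t^IK_{y_I}(t_i,t_j).$$
For $f=h_2$, Lemma A.4, (5) and (10) bound every entry by $O(m^2)e^{-L^3/3}$. Since $|v|^2\le2\|v\|_t^2$, this part contributes $o(1)\|v\|_t^2$.

It remains to treat $f=h_1$. Put
$$\mu(a)=\min(1,\sigma a),\qquad\chi=\sum_it_i\mu(t_i),\qquad Z_n=\sum_{|I|=n}t^I\Psi(y_I).$$
For $n=k-2,k-1$, we have
$$Z_n=O(1),\qquad\chi Z_n\lesssim1/m.\tag{12}$$
Indeed, (2) gives $Z_n\le1+e^{m^2k/N}(1+m^2/N)^{-n}=2+o(1)$. This also proves the second bound when $\chi\le L^3/m$. Otherwise, use $\sum_it_ie^{-st_i}\le1-\chi/3$, valid for $s\ge\sigma/2$. Together with (2) it gives $Z_n\le e^{O(L^2)-n\chi/3}\le1/m$.

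Because $\Psi(y+a)\le\Psi(y)e^{-\sigma a/2}$, (10) implies
$$|(2f'+af'')(y+a)|\lesssim\sigma e^{-\sigma a/4}\Psi(y).\tag{13}$$
Thus $|\partial_i^2g_f|\lesssim m/(t_i+1/\sigma)$, which handles the diagonal terms.

For the other terms, decompose
$$K_y(a,b)=f(y)+\xi(a)+\xi(b)+K^*(a,b),\qquad\xi(a)=K_y(a,0)-f(y).$$
Here $\xi'(a)=(2f'+af'')(y+a)$. The function $K^*$ vanishes when $a=0$ or $b=0$, and
$$\partial_a\partial_bK^*=\big(4f''+2(a+b)f'''+abf''''\big)(y+a+b).$$
By (10), the last expression is $\lesssim\sigma^2e^{-\sigma(a+b)/4}\Psi(y)$ in absolute value. Integrating this bound and (13) gives, for $y+a+b\le1$,
$$|f(y)|\lesssim\Psi(y),\qquad|\xi(a)|\lesssim\Psi(y)\mu(a),\qquad|K^*(a,b)|\lesssim\Psi(y)\mu(a)\mu(b).$$

Fix $I$ of size $k-2$ and write $y=y_I$. Put
$$\beta=\sum_{i\notin I}v_i=-\sum_{i\in I}v_i,\qquad U=\sum_i|v_i|\mu(t_i).$$
Cauchy–Schwarz and the bound $\max_it_i\le\chi+1/\sigma$ give
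$$\beta^2\le(y+k/\sigma)\|v\|_t^2,\qquad U^2\le2\chi\|v\|_t^2,\qquad|v|^2\le(\chi+2/\sigma)\|v\|_t^2.$$
The sum of $v_iv_jK_y(t_i,t_j)$ over distinct $i,j\notin I$ equals
$$\beta^2f(y)+2\beta\sum_{i\notin I}v_i\xi(t_i)-\sum_{i\notin I}v_i^2\big(f(y)+2\xi(t_i)\big)+\sum_{i\ne j,\ i,j\notin I}v_iv_jK^*(t_i,t_j).$$
Its absolute value is therefore
$$\lesssim\Psi(y)(\beta^2+U^2+|v|^2)\lesssim\Psi(y)(y+1/m+\chi)\|v\|_t^2.$$
Since $\Psi(y)\le1/m$ for $y\ge1/m$, we have $y\Psi(y)\le(\Psi(y)+1)/m$. Multiply by $k(k-1)t^I$, sum over $I$, and apply (12) together with $\sum_It^I\le1$. This proves (11).

**Step 5: convexification.** Define the polynomial $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(x)=\frac{\rho(0)-\rho(x)}x.$$
Its degree is at most $d+1$. By Step 3, $\varphi''(x)=(1-(1-x)^\sigma)/x+o(1)$ uniformly on $[0,1]$. Since $(1-x)^\sigma\le1/(1+\sigma x)$, it follows that
$$\varphi''(x)\ge\frac1{2(x+1/\sigma)},\qquad0\le\varphi(1)\le\sum_{j\le\sigma}\frac1j+o(1)=O(L).$$
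By (11), for a sufficiently large constant $C$ the polynomial
$$p(t)=g_h(t)+mL^C\sum_i\varphi(t_i)$$
is convex on $\Delta$, and its degree is at most $m$. We have $B(\varphi(t_i))=0$, so (1) and (8) give
$$\Gamma(p)=h_0(0)\rho(0)-mL^C\varphi(1)\ge\tfrac12m^{1+\gamma}-O(mL^{C+1})>0.$$
By Lemma A.1, $N_1(m)>\lfloor\lambda m^3/\ln^2m\rfloor$ for all large $m$. This holds for every $0<\lambda<8/9$. Together with A.5 it proves part (a) and completes the proof of Theorem 3.2. ∎
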